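# Even-Dimensional Convex Hulls Are Mostly Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two results for every fixed even dimension $d=2k\ge 4$. In both, $\varepsilon>0$ is a very small constant that depends only on $d$. First, all but $O(n^{k-\varepsilon})$ facets of a simplicial $d$-polytope with $n$ vertices lie in the middle of a large grid of facets, that is, a join of $k$ long paths. It follows that any $d$-polytope with $n$ vertices has $O(n^{k-\varepsilon})$ facets that are not simplices. Second, for $n$ points in general position, a randomized real RAM algorithm partitions the facets of the convex hull into grids in expected time $O(n^{k-\varepsilon})$. The volume and the face numbers of the hull are obtained in the same time, although there may be $\Theta(n^k)$ facets.

## 1. Introduction

The worst-case complexity of convex hulls in fixed dimension has been regarded as settled since the early nineties. The hull of $n$ points in $\mathbb R^d$ can have $\Theta(n^{\lfloor d/2\rfloor})$ facets [Mc]. For $d>3$ the randomized algorithms of Clarkson and Shor [CS] and of Seidel [S2] match this bound, and so does the deterministic algorithm of Chazelle [Cz].

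These algorithms are optimal because they list the facets. Often we want much less: the volume, the number of facets, or the facet that is best by some criterion. Output-sensitive algorithms [S1], [M2], [C1], [CSY] help when there are few facets, but we know of no published worst-case bound below $n^{\lfloor d/2\rfloor}$ for such questions. For unions of orthants, by contrast, Chan [C2] computes the volume faster than the union could be listed.

In odd dimensions there is evidence that listing cannot be beaten. Erickson [E] constructed polytopes with $\Omega(n^{\lceil d/2\rceil-1})$ facets that are not simplices. He deduced that this many sidedness queries are needed to decide whether a hull is simplicial. For even $d$ this leaves a gap of a factor of $n$, and he conjectured that no 4-polytope or 3-sphere has $\Omega(n^2)$ such facets. Nevo, Santos, and Wilson [NSW] refuted the conjecture for spheres. For 4-polytopes they achieved $\Omega(n^{3/2})$ and left it open.

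The first part of this paper (Sections 2 and 3) shows that in every even dimension $d=2k\ge4$ there is, locally, only one way to have nearly $n^k$ facets. By a *grid* we mean $k$ vertex-disjoint paths. Its *cells* are the sets obtained by taking one edge from each path. The facets of a cyclic polytope are arranged in such grids. We show that the same is true of all but $O(n^{k-\varepsilon})$ facets of every simplicial $d$-polytope. This proves Erickson's conjecture for polytopes, with a polynomial saving, and its analogue in all even dimensions.

The second part (Section 4) makes the grids algorithmic. A grid with sides $U$ describes $U^k$ facets by $O(U)$ points, and we can certify it without visiting all of its cells. For points in general position this gives expected time $O(n^{k-\varepsilon})$ for the volume and the face numbers of the hull. It gives the same bound for the largest empty ball with center in a box in $\mathbb R^{d-1}$, provided the lifted points are in general position.

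The main argument looks at the basic step of an incremental hull algorithm such as [S2]: which facets does a new point see? We ask this for the hull of a carefully drawn sample of constant size. That hull contains a grid, and the visible region cannot run diagonally through it.

## 2. Sampling a Grid

Throughout, $d=2k\ge4$ is a constant. Points are in *general position* if no $d+1$ of them lie on a hyperplane. In this section a point $x$ is identified with the vector $(x,1)\in\mathbb R^{d+1}$, and functionals are linear. Faces are identified with their vertex sets. A hyperplane *cuts* a set if it has points of the set strictly on both sides. For a facet $\tau$ of a polytope, $G_\tau$ is a functional that vanishes on $\tau$ and is positive on the other vertices. A point $p$ *sees* $\tau$ if $G_\tau(p)<0$. Recall that the facets that are seen by $p$ and contain a given face are connected through ridges containing that face.

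Let $P$ be a $d$-polytope whose $n$ vertices form a set $S$ in general position. Let $\mathcal R$ be a set of $k$-tuples $(a_1,\dots,a_k)$ of distinct vertices. Suppose that each tuple has an *apex*, a further vertex that forms a face together with it, and that

$$\text{for all } l,x,y \text{ at most } n^{k-2+\varepsilon}\text{ tuples have } a_l=x \text{ and apex } y. \tag{1}$$

Our goal is to show that $\rho=|\mathcal R|/n^k$ is $O(n^{-\varepsilon})$ for a suitable $\varepsilon>0$.

### The sample

We will fix a large constant $m$, and then a much larger constant $T$. Put

$$r=n^\gamma,\qquad K_0=1,\qquad r_{h+1}=(rK_h^k)^d,\qquad K_{h+1}=K_hr_{h+1},$$

with $\gamma>0$ so small that $K_m\le\sqrt n$.

Matoušek's partition theorem [M1] splits any $n'$ points into parts with between $s$ and $2s$ points each, so that every hyperplane cuts $O((n'/s)^{1-1/d})$ parts. Apply it repeatedly, starting from $S$ at depth 0, to obtain nested *parts* of depths $1,\dots,m$ with two properties. A part of depth $h$ has at least $n/K_h$ points. Inside any part of depth $h-1$, the parts of depth $h$ cut by a given hyperplane contain an $O(r_h^{-1/d})$ fraction of the points.

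Take a tree whose root has $T$ children, whose other inner nodes have three children, and whose $N=3^mT$ leaves have depth $m+1$. The root receives $S$. Each other inner node receives a random part inside its parent's part, with probability proportional to size. Each leaf receives a uniformly random point of its parent's part. Given the part at a node and everything outside its subtree, each leaf below it is uniform in that part.

The points below a node of depth $h\ge1$ form a *cluster* of depth $h$. Clusters of depth 1 are called *windows*. Draw $k$ independent trees, with point sets $X_1,\dots,X_k$ and union $X$.

For $y\in S$ let $B_h(y)$ be the event that $y\in X$, or that some cluster of depth $h$ is cut by a hyperplane spanned by points of $X\cup\{y\}$ outside that cluster. Conditioning on everything outside the cluster gives

$$\Pr(B_h(y))=O(r_h^{-1/d})=O\big(1/(rK_{h-1}^k)\big). \tag{2}$$

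Call the sample *good* if

- (a) every tuple in $X_1\times\dots\times X_k$ belongs to $\mathcal R$;
- (b) the sample points are distinct, and none is the apex of such a tuple;
- (c) no cluster is cut by a hyperplane spanned by sample points outside it.

For $f\ge0$, Jensen's inequality applied from the leaves upward gives $E\prod_{x\in X_l}f(x)\ge(Ef)^N$, where the right side uses the uniform distribution on $S$. Using this once per tree shows that (a) has probability at least $\rho^{N^k}$. By (1) and (2), the probability that (a) holds while (b) or (c) fails is $O(n^\varepsilon/r)$. So either $\rho^{N^k}=O(n^\varepsilon/r)$, which will suffice, or the sample is good with probability at least $\rho^{N^k}/2$. Assume the latter.

### The grid

**Lemma 1.** *Let $e_1,\dots,e_k,Z$ be disjoint subsets of $S$ with $|e_l|\in\{1,2\}$ and $|Z|>d$. Suppose that every choice of one point from each $e_l$ is a face of $P$, and that no $e_l$ is cut by a hyperplane spanned by points of the other sets. Then some functional vanishes on all the $e_l$ and is positive on $Z$.*

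*Proof.* We use induction on the number of pairs. If there is none, take a functional that supports the face. Otherwise let $e_1=\{x,x'\}$ and $\sigma=e_2\cup\dots\cup e_k$. By induction there is a functional $f$ that vanishes on $\sigma\cup\{x\}$ and is positive on $Z\cup\{x'\}$. There is also an $f'$ with the roles of $x$ and $x'$ exchanged.

The functional $f$ shows that $x$ lies outside the full-dimensional cone $\operatorname{cone}(Z)+\operatorname{span}(\sigma)$. So some facet functional $\kappa$ of this cone is negative at $x$. Its hyperplane does not cut $e_1$, so $\kappa(x')<0$ as well. For suitable $s,s'>0$ the functional $\kappa+sf+s'f'$ vanishes at $x$ and $x'$, and it has the required properties. □

Fix a good sample and let $Q=\operatorname{conv}X$. Fix $l$, and for every $i\ne l$ take a pair $e_i$ inside a window of $X_i$. Apply Lemma 1 with $e_l=\{y\}$ and $Z=X_l\setminus\{y\}$, for each $y\in X_l$. It shows that, modulo the span of the pairs, $X_l$ is the vertex set of a convex polygon. Every cluster of $X_l$ is an arc of this polygon, since otherwise a hyperplane through the pairs and two other vertices would cut it.

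Each edge $f$ of the polygon has a functional that vanishes on $f$ and on the pairs, and is positive on the rest of $X_l$. For a fixed vector $w$, the edges whose functionals are negative at $w$ form an arc. The sign at $w$, with zero counted as a sign, changes at most four times around the polygon.

The Appendix attaches to every window $Y$ a set $W(Y)\supseteq Y$ of *test vectors*, whose size is bounded in terms of $d$ and $m$. Call a choice of windows $Y_1\subset X_1,\dots,Y_k\subset X_k$ *stable* if the following holds for each $l$. For all pairs $e_i\subset Y_i$ $(i\neq l)$ and every test vector $w$ of a window other than $Y_l$, all polygon edges inside $Y_l$ give $w$ the same sign. When the other windows are fixed, the number of windows $Y_l$ that violate this is bounded in terms of $d$ and $m$. So if $T$ is large there is a stable choice, and we fix one.

Up to reversal, the order of $Y_l$ along the polygon does not depend on the pairs. To see this, replace one pair $\{x,x'\}$ by $\{x,x''\}$. Modulo $x,x',x''$ and the other pairs, the space is two-dimensional. By (c), applied with a point of $X_l\setminus Y_l$, the window $Y_l$ lies in an open half-plane. Stability for $w=x''$ says that consecutive points of $Y_l$ always turn in the same direction. So the polygon order is the angular order, and the same holds for the new pair.

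Thus each $Y_l$ is a path in which every cluster is an interval. We call the edges of these paths *chords*. Let $X_{\rm out}$ be the set of sample points outside $Y_1,\dots,Y_k$. By Lemma 1, the hyperplane spanned by a cell of this grid has all of $X_{\rm out}$ on one side. It also has the rest of each $X_l$ on one side, because the chord is a polygon edge. Hence **every cell is a facet of $Q$**.

Lemma 1 with $Z=X_{\rm out}\cup\{y\}$ gives one more fact:

> $(*)$ If $y\in S\setminus X$ sees a cell, then one of its chords is cut by a hyperplane spanned by points of $X_{\rm out}\cup\{y\}$ and of the other chords.

In particular, if every chord of that cell lies in a cluster of depth $h$, then $B_h(y)$ occurs.

The next lemma says that a visible region cannot be a thin diagonal. It is proved in the Appendix.

**Lemma 2.** *For every $t$ there is an $M=M(t,d)$ with the following property. Let a point see $M$ cells whose chords in each direction are either all equal or all distinct. Then there are sets $E_1,\dots,E_k$ of these chords such that the point sees every cell of $E_1\times\dots\times E_k$. Here $E_l$ is the common chord in the first case, and has $t$ members in the second.*

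### Following the visible region

Let $I_l(1)=Y_l$, and let $I_l(h+1)$ be the middle one of the three child clusters of $I_l(h)$. We end with $I_l(m+1)=\{a_l\}$. Let $c$ be the apex of $(a_1,\dots,a_k)$.

The facets of $Q$ that contain $a_1,\dots,a_k$ are $2^k$ cells. A functional supporting the face $\{a_1,\dots,a_k,c\}$ of $P$ is a nonnegative combination of their functionals, and it vanishes at $c$. So $c$ sees one of these cells. Call a chord *fine* if it lies in a cluster of depth $m$.

**Lemma 3.** *If $m$ is large enough, there are a set $L\subseteq\{1,\dots,k\}$, a depth $1\le g<m$, and a cell seen by $c$, such that*

1. *its chord in each direction $l\notin L$ is fine and disjoint from $I_l(g)$;*
2. *every facet of $Q$ that contains these chords and is seen by $c$ is a cell whose chord in each direction $l\in L$ lies in $I_l(g+1)$.*

*Proof.* Say that $(L,g,h)$ is *attained* if $c$ sees a cell that satisfies (1) of the lemma and whose chord in each direction $l\in L$ lies in $I_l(h)$. Initially $(\{1,\dots,k\},1,m)$ is attained. If $L$ is empty we are done. Otherwise let $\Lambda$ be given, and suppose that $h-g$ is large in terms of $\Lambda$ and $d$. We show that either the lemma holds for $L$ and $g$, or some $(L',g',h')$ is attained with $L'\subsetneq L$ and $h'-g'\ge\Lambda$. Since $L$ shrinks at most $k$ times, this suffices.

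Walk from the given cell through visible cells, changing only chords in directions of $L$. If no such walk reaches an endpoint of an interval $I_l(g+1)$ with $l\in L$, then statement (2) of the lemma holds, by the connectedness of the visible facets. So take a walk that does. For $g<s<h$ let $\tau_s$ be its first cell that contains an endpoint of some $I_l(s)$ with $l\in L$. In every direction $l\in L$ the chord of $\tau_s$ lies in $I_l(s)$, and in at least one it misses $I_l(s+1)$.

Consider depths spaced $\Lambda+2$ apart. Color a pair $s<s'$ by recording two things for each $l\in L$: whether $\tau_s$ and $\tau_{s'}$ have the same chord, and whether the chord of $\tau_s$ misses $I_l(s'-1)$. Ramsey's theorem gives a homogeneous sequence $s_1<\dots<s_{M+1}$. Call $l$ *escaping* if the second answer is yes. At least one direction escapes, and its chords are distinct. Let $L'$ consist of the other directions of $L$. Their chords in $\tau_{s_1},\dots,\tau_{s_M}$ meet $I_l(s_{M+1}-1)$, so they lie in $I_l(s_{M+1}-2)$.

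Apply Lemma 2 to $\tau_{s_1},\dots,\tau_{s_M}$, with $t$ large in terms of $k$. Keep one chord in each direction that does not escape. In an escaping direction, consider the stretch of $Y_l$ between two chords with indices $i<i'$. It passes through a sibling of $I_l(s_{i'})$, so it contains a fine chord disjoint from $I_l(s_M)$.

When all other chords are fixed, the visible edges of the polygon form an arc. Hence at most one of the stretches between consecutive members of $E_l$ contains an invisible cell. Shrink the sets $E_l$ of the escaping directions so that each has at least two more members than the product of the sizes of the later ones. Then the first set has a stretch that is visible for all choices from the later sets. Replace that set by one fine chord of this stretch, disjoint from $I_l(s_M)$, and continue with the next set. In the end $(L',s_M,s_{M+1}-2)$ is attained. □

It remains to show that both possible outcomes, $L=\emptyset$ and $L\ne\emptyset$, are improbable.

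Let $\sigma$ be the union of the chords in the directions outside $L$. If $L\ne\emptyset$, pick $q\in X_{\rm out}$. No visible facet containing $\sigma$ contains $q$. So there is a smallest $\theta>0$ such that $c+\theta q$ is nonnegative on the functionals of all facets of $Q$ that contain $\sigma$. For some visible cell $\tau\supseteq\sigma$ we then have

$$c+\theta q\in\operatorname{cone}(\tau\setminus\sigma)+\operatorname{span}(\sigma). \tag{3}$$

Make all choices by a fixed rule. There are only $O(1)$ possibilities for $L$, for $g$, and for the leaves that carry $a_1,\dots,a_k$, $\sigma$, $q$, and $\tau$. So one possibility defines an event $\mathcal E$ of probability $\pi=\Omega(\rho^{N^k})$.

*Case $L=\emptyset$.* Condition on the depth-$g$ parts of the $a_l$ and on everything outside the subtrees of the $I_l(g)$. By (1), the apex takes any given value $y$ with probability at most $K_g^kn^{\varepsilon-1}$. The event described in $(*)$ depends only on $y$ and on the data we conditioned on, and it implies $B_m(y)$. Summing over $y$ and using (2) gives $\pi=O(n^\varepsilon/r)$.

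*Case $L\ne\emptyset$.* Let $z=(c,\sigma,q)$. Let $\mu$ be the distribution in which $c$ is uniform in $S$ and independent of $(\sigma,q)$, while $(\sigma,q)$ has its unconditioned distribution.

Let $p$ be the point at one of the leaves of $\tau\setminus\sigma$, say in $X_l$. It is uniform and independent of $(\sigma,q)$. Condition on all of $X_l$, and for each $i\ne l$ on the depth-$g$ part of $a_i$ and everything outside the subtree of $I_i(g)$. This fixes $\sigma$, $q$, and $p$. By (1) it leaves each value of the apex a probability of at most $K_g^kn^{\varepsilon-1}$. Hence

$$\Pr(z=z_0,\ p=y\mid\mathcal E)\le\frac Dn\,\mu(z_0),\qquad D=K_g^kn^\varepsilon/\pi .$$

Call $z_0$ *typical* if $\Pr(z=z_0\mid\mathcal E)\ge\mu(z_0)/2$. Given $\mathcal E$, the value of $z$ is typical with probability at least $1/2$. Given a typical value, $p$ takes each value with probability at most $2D/n$.

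Now draw $z$ conditioned on $\mathcal E$, and then draw two independent samples conditioned on $\mathcal E$ and this $z$. Use indices 1 and 2 for them. With probability at least $1/4$, the value $z$ is typical and $\theta_1\le\theta_2$. In that case $G_{\tau_2}(c+\theta_1q)\le0$. Since $c+\theta_1q\notin\operatorname{span}(\sigma)$, it follows from (3) that $G_{\tau_2}(p)\le0$ for some $p\in\tau_1\setminus\sigma$.

All chords of $\tau_2$ lie in clusters of depth $g+1$. So by $(*)$ the event $B_{g+1}(p)$ occurs in the second sample. Therefore

$$\frac14\le d\cdot 2D\cdot\frac1\pi\cdot O\big(1/(rK_g^k)\big),$$

that is, $\pi^2=O(n^\varepsilon/r)$.

In every case $\rho^{2N^k}=O(n^{\varepsilon-\gamma})$. Taking $\varepsilon=\gamma/(2N^k+1)$ we arrive at the following.

**Theorem 1.** *For every $k\ge2$ there is an $\varepsilon>0$ such that, in any $2k$-polytope with $n$ vertices in general position, a set of $k$-tuples with apexes that satisfies (1) has $O(n^{k-\varepsilon})$ members.*

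## 3. The Structure of the Boundary

Let $P$ be a simplicial $d$-polytope with $n$ vertices. After a small perturbation they are in general position. From now on we use ordinary coordinates, with the origin inside $P$. For $d$ linearly independent points $\tau$, let $v(\tau)$ solve $x\cdot v=1$ for all $x\in\tau$. The facets of $P$ correspond in this way to the vertices of the polar polytope $P^\circ$. We order them lexicographically by $v(\tau)$.

As in [Mc] and [S3], split each facet $\tau$ into two *halves*. The half $\tau^-$ consists of those $x$ for which the neighbor across $\tau\setminus\{x\}$ is lower, and $\tau^+$ is the rest. Then $\tau$ is the lowest facet containing $\tau^-$ and the highest containing $\tau^+$. So each half determines $\tau$, and all but $O(n^{k-1})$ facets have two halves of size $k$.

Let $\varepsilon$ be as in Theorem 1. Call a pair of vertices *heavy* if it lies in more than $n^{k-2+\varepsilon}$ facets. A vertex lies in $O(n^{k-1})$ facets, so it has $O(n^{1-\varepsilon})$ heavy partners. Call a facet *regular* if its heavy pairs form a perfect matching between its two halves.

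How many facets are irregular? If both halves have size $k$, one of three things must go wrong.

(i) A half contains a heavy pair. There are $O(n^{k-\varepsilon})$ such $k$-sets.

(ii) Some vertex has no heavy partner in the opposite half. Use that half as a tuple and the vertex as its apex. Condition (1) holds, so Theorem 1 bounds the number of these facets by $O(n^{k-\varepsilon})$.

(iii) Some vertex $c$ has two heavy partners in the opposite half. Here we use a consequence of the hard Lefschetz theorem for polytopes [St] that was observed by Kalai (see [K], [A]):

> In a simplicial $(2k-1)$-polytope, a family of faces with $k$ vertices has at most $k+1$ times as many members as there are $(k-1)$-sets contained in its members.

Apply it in the vertex figure of $c$ to the halves in question. Each of their $(k-1)$-subsets contains a heavy partner of $c$, so there are $O(n^{k-1-\varepsilon})$ such subsets. Summing over $c$ gives $O(n^{k-\varepsilon})$.

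Thus the number $b$ of irregular facets is $O(n^{k-\varepsilon})$. Let $f$ be the number of regular ones.

The facets around a face with $d-2$ vertices form a cycle, whose length is the *degree* of the face. Deleting two vertices from a regular facet gives a *long* face if they form a heavy pair, and a *short* face otherwise. This depends only on the face. The highest facet around a face has both deleted vertices in its half $\tau^-$. Two things follow. The highest facet around a long face is irregular. And exactly $\binom k2f$ short faces have a regular highest facet.

Call a short face *clean* if all facets around it are regular. There are at least $\binom k2f-O(b)$ clean faces. A clean face has two unmatched vertices, and the vertices of its link are alternately heavy partners of the one and of the other. So its degree is even and at least four.

On the other hand, there are exactly $4\binom k2f$ incidences between regular facets and short faces. Hence only $O(b)$ of these involve faces that are not clean, and the sum of $\deg-4$ over the clean faces is $O(b)$. Since $\deg\le3(\deg-4)$ when $\deg\ge6$, only $O(b)$ incidences involve a face of degree other than four. Call a facet *perfect* if it is regular and all its short faces have degree four. We have shown that $O(n^{k-\varepsilon})$ facets are imperfect.

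Now fix $U\ge1$. Let $\mathcal B_0$ be the set of imperfect facets. Obtain $\mathcal B_{i+1}$ from $\mathcal B_i$ by adding all facets within $U$ steps of it on a cycle around a long face. Then $|\mathcal B_k|=O(U^kn^{k-\varepsilon})$.

Take a facet $\tau\notin\mathcal B_k$. Around each of its $k$ long faces, walk $U$ steps in both directions. We meet only perfect facets, so the cycle does not close up. We obtain $k$ paths with $2U+1$ heavy edges each.

We claim that all cells of these paths are perfect facets, and use induction on the distance from $\tau$. A cell that differs from $\tau$ in two or more directions is the fourth corner of a square whose other three corners are closer to $\tau$. These three share a short face of degree four, so the fourth is a facet too. It is reached from $\tau$ by at most $k$ runs of at most $U$ steps around long faces, so it is perfect. Since every cell has $d$ distinct vertices, the paths are disjoint. This establishes:

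**Theorem 2.** *For every $k\ge2$ there is an $\varepsilon>0$ with the following property. In a simplicial $2k$-polytope with $n$ vertices, and for any $U\ge1$, all but $O(U^kn^{k-\varepsilon})$ facets are the central cell of a grid whose paths have $2U+1$ edges and whose cells are all perfect facets.*

**Corollary 2.1.** *Let $k\ge2$. A simple $2k$-polytope with $n$ facets has $O(n^{k-\varepsilon})$ two-dimensional faces that are not quadrilaterals. Any $2k$-polytope with $n$ vertices has $O(n^{k-\varepsilon})$ facets that are not simplices.*

*Proof.* The first claim is the polar form of the following. A face with $d-2$ vertices whose highest facet is perfect is short, and so has degree four.

For the second claim, pull the vertices one by one. This gives a simplicial polytope whose boundary triangulates the original boundary. A facet $F$ that is not a simplex contains two adjacent simplices $\tau$ and $\tau'=(\tau\setminus\{x\})\cup\{x'\}$. We may assume that $\tau$ is perfect, since only $O(n^{k-\varepsilon})$ facets $F$ contain an imperfect simplex.

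In the original coordinates, $x'$ is an affine combination of $\tau$. No three vertices are collinear, so this combination involves a heavy pair $e\subset\tau$ that does not contain $x$. Then $(\tau\setminus e)\cup\{x'\}$ spans a flat of codimension two inside the hyperplane of $F$. Such a flat lies in the hyperplanes of at most two facets that contain these points.

Now walk from $\tau$ around the long face $\tau\setminus e$ until the first imperfect facet. Short faces of perfect facets have degree four, so the vertex that replaces $x$ remains $x'$ at every step. Hence the flat is determined by an imperfect facet and $O(1)$ further choices. □

## 4. Convex Hulls

Let $S$ be a set of $n$ points in general position in $\mathbb R^d$. Put the origin inside $P=\operatorname{conv}S$, and let $\varepsilon$ be as in Theorem 2. We work on the real RAM and use two known tools.

The first answers linear programming queries. For $n\le m'\le n^k$ and any $\eta>0$, a set of $n$ half-spaces can be preprocessed in time $O(m'^{\,1+\eta})$. A linear function can then be optimized over them and $O(1)$ additional half-spaces, and the tight constraints reported, in time $O((n/m'^{1/k})\log^{O(1)}n)$ [M2], [M3]. We apply this to $P^\circ$ with $m'=n^{k(1-\beta)}$ and $\beta=\varepsilon/4k$. One query *pivots* from a facet to a neighbor. With $O(n)$ queries we find the vertices of $P$ and, for each vertex $p$, the lowest facet $w(p)$ that contains it.

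The second tool is range counting. For a fixed semialgebraic relation and two sets of at most $U$ objects, the related pairs can be counted in time $O(U^{2-\delta})$, where $\delta>0$ depends on the relation [AM]. Call a condition *elementary* if it is a fixed Boolean combination of polynomial inequalities. In a grid with sides at most $U$, we can therefore count the positions where an elementary condition on $O(1)$ consecutive points of each path holds, in time $O(U^{k-\delta})$. We simply try all positions on all but two of the paths.

Put $U=\lceil n^{\varepsilon/2k}\rceil$ and $u=U/\log^2n$. *Mark* each point independently with probability $1/u$. A *block* is a grid whose paths have between 4 and $U$ edges, marked endpoints, and no other marked points. Its cells with a marked point form its *frame*, and the other cells form its *interior*. A block is *true* if all its cells are facets.

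Distinct true blocks have disjoint interiors. Indeed, among the faces with $d-2$ vertices of an interior cell, those that omit an edge of a path have degree at least five, and the others have degree four. So the cell determines the edges, and walking to the nearest marked points recovers the paths.

The algorithm is as follows.

1. For each marked vertex $p$, find all facets that contain $p$ by pivoting from $w(p)$.
2. Take each facet with exactly $k$ marked vertices, and each way of pairing them with its unmarked vertices. Regard it as a corner cell, and extend each pair to a path by walking around the other pairs, for at most $U$ steps. If a block results, test it as described below. Output the interior of each accepted block once.
3. Search the facet graph from the facets of step 1, or from any facet if there are none. Never cross from the frame of an accepted block into its interior. Output each facet found as a grid with one cell.

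Suppose that only true blocks are accepted. An interior cell has only cells of its own block as neighbors. So step 3 never enters an accepted interior. It also reaches every other facet, as we see by following any path from that facet to the first facet with a marked vertex. Thus the output is a partition of the facets.

How can we tell that a block is true without looking at all its cells? We accept it if it passes three tests.

- (T1) Every cell of the frame is a facet found in step 1.
- (T2) Every cell is linearly independent. For adjacent cells $\tau,\tau'$, the point $x\in\tau'\setminus\tau$ satisfies $x\cdot v(\tau)<1$. For three consecutive cells in any direction, the middle point $v(\tau)$ lies lexicographically between the other two.
- (T3) There is no vertex $p$ such that $w(p)\setminus\{p\}$ is the common ridge of two cells, both different from $w(p)$.

Test (T3) is related to the shelling algorithm [S1], where linear programs announce the first facet of each vertex. A true block whose cells are regular passes all three tests.

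**Lemma 4.** *A block that passes the three tests is true.*

*Proof.* Let $\Gamma$ be the union of the segments $v(\tau)v(\tau')$ over adjacent cells. Call a point *feasible* if it lies in $P^\circ$. If the block is not true, $\Gamma$ has infeasible points. Let $z$ be the lexicographically lowest point in their closure.

The point $z$ is feasible. Otherwise it is not the point of a frame cell, so by (T2) we could descend from it inside $\Gamma$ and stay infeasible.

Take a segment on which infeasible points approach $z$. One of its two cells is interior. Also $z$ is not an endpoint of the segment, because by (T2) the segments leave a feasible $v(\tau)$ along edges of $P^\circ$. So the segment leaves $P^\circ$ at $z$, going upward. Thus $z=v(\sigma\cup\{p\})$, where $\sigma$ is the common ridge of the two cells and $p$ belongs to neither.

We claim that $\sigma\cup\{p\}=w(p)$, which contradicts (T3). If not, then for some $y\in\sigma$ the edge of $P^\circ$ that leaves the constraint $y$ descends from $z$. The edge that leaves $p$ descends too. So $z$ is the highest feasible point in the plane on which the constraints $\sigma\setminus\{y\}$ are tight.

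If $y$ is the only point of $\sigma$ on its path, this plane contains a whole line of cells. By (T2) and (T1), the line climbs from $z$ to a feasible frame cell, a contradiction. Otherwise the plane contains four cells, which by (T2) form a convex quadrilateral. Follow it from $z$ through infeasible points until it first becomes feasible again. That point differs from $z$, so by the choice of $z$ it is higher. This is again a contradiction. □

What is the expected running time? There are $O(n^k)$ facets, so step 1 finds $O(n^k/u)$ of them in expectation, and step 2 tries $O(n^k/u^k)$ blocks. For each block, (T1) costs $O(U^{k-1}\log n)$ and (T2) costs $O(U^{k-\delta})$.

For (T3), pick one point $x\in w(p)\setminus\{p\}$ for each $p$. Inspect the blocks that passed (T1) and contain $x$, each in logarithmic time. Up to $O(1)$ choices, such a block is determined by a facet that contains $x$ and $k-1$ other marked points. The points $x$ do not depend on the marks. So the expected number of inspections is $O(n\cdot n^{k-1}/u^{k-1})$.

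For step 3, take a facet that is central in a grid of Theorem 2. With probability $1-O(1/u)$, the four middle points of each path are unmarked and there is a marked point within $U/2$ steps on either side. The facet is then interior to an accepted block. So step 3 finds $O(n^k/u+U^kn^{k-\varepsilon})$ facets in expectation.

Each pivot costs $O(n^\beta\log^{O(1)}n)$. By the choice of $U$ and $\beta$, every term above is smaller than $n^k$ by a fixed power of $n$, and so is the preprocessing. Renaming the exponent, we obtain:

**Theorem 3.** *For every $k\ge2$ there is an $\varepsilon>0$ such that, given $n$ points in general position in $\mathbb R^{2k}$, a partition of the facets of their convex hull into grids can be computed in expected time $O(n^{k-\varepsilon})$. The output is always correct.*

**Corollary 3.1.** *For such points the following can be computed in expected time $O(n^{k-\varepsilon})$, with $\varepsilon>0$ depending only on $k$ and on the condition involved:*

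1. *the volume of the hull and the number of its faces of each dimension;*
2. *the number of facets that satisfy an elementary condition;*
3. *a best facet, if the comparison of two facets is an elementary condition that defines a total preorder.*

*Proof.* List the edges of each path in a consistent direction. Then the determinants of all cells of an output grid have the same sign. So the cones over these cells have total volume $|\omega_1\wedge\dots\wedge\omega_k|/d!$, where $\omega_l$ is the sum of $x\wedge x'$ over the edges $xx'$ of the $l$th path. This takes time linear in the lengths of the paths.

The number of faces with $j$ vertices is $\sum_\tau\binom{|\tau^+|}{j-|\tau^-|}$. Interior cells have $|\tau^-|=k$ by (T2), and the halves of the other facets are found by pivoting.

Claim 2 follows by range counting in each grid. For claim 3, process the grids in random order. Use counting to test whether the next grid contains a facet better than the best so far, and scan it only if it does. By backwards analysis [S2], the $i$th grid is scanned with probability at most $1/i$. So the scans cost $O(U^k\log n)$ in expectation. □

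## 5. Remarks

The usual lifting carries Corollary 3.1 over to Delaunay triangulations in $\mathbb R^{2k-1}$, provided the lifted points are in general position. In particular, the largest empty ball with center in a given box can be found in expected time $O(n^{k-\varepsilon})$. Claim 3 finds the best Voronoi vertex inside the box. The diagram on the boundary of the box comes from polyhedra of dimension $2k-1$, which can be constructed in expected time $O(n^{k-1}+n\log n)$ [CS]. By polarity, we can also count the vertices of a simple $2k$-polytope given by $n$ half-spaces in general position, and find its vertex farthest from a given point, in expected time $O(n^{k-\varepsilon})$.

Both the parity of $d$ and convexity are essential. Erickson's polytopes [E] show that the second claim of Corollary 2.1 has no analogue in odd dimensions. The spheres of [NSW] show that it fails for spheres. They are built by carving diagonal holes into a join of paths, which is the kind of visible region that Lemma 2 excludes.

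Our $\varepsilon$ comes from repeated use of Ramsey's theorem, and the algorithm is not practical. For $k=2$ the polytopes of [NSW] show that the exponent in Corollary 2.1 cannot go below $3/2$. We do not know the true exponent. We have also not treated degenerate input algorithmically, and we have not derandomized the algorithm.

## Appendix

Here we define the test vectors and prove Lemma 2. Points are again vectors in $\mathbb R^{d+1}$.

Let $Y$ be a window. For distinct points $p_1,\dots,p_d,q_1,\dots,q_d\in Y$ put

$$T_s(x)=\det(p_1,\dots,p_s,x,q_{s+1},\dots,q_d),\qquad s=0,\dots,d.$$

These functionals are independent, as evaluation at $p_1,\dots,p_d,q_d$ shows. Let $u_0,\dots,u_d$ be the dual basis, so that $x=\sum_sT_s(x)u_s$. The set $W(Y)$ consists of $Y$ and, for all choices of the $p$'s and $q$'s, the vectors $u_s$ and

$$u_{s'}+d^{\pm1}\frac{T_{s'}(x)}{T_s(x)}\,u_s,$$

where $x$ is any further point of $Y$.

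The first step of the next proof is a known fact about long sequences of vectors [BLN], [P]. We include the short argument.

**Lemma 5.** *For every $t$ there is an $M$ with the following property. Let $x_1,\dots,x_M\in Y$ be distinct. Let $G_1,\dots,G_M$ be nonzero functionals that are nonnegative on $Y$, with $G_i(x_i)=0$. Then there are $t$ indices and vectors $w_0,w_1,w_2$ such that the following holds for any two of these indices $i<i'$. If $G$ and $G'$ have the same signs on $W(Y)$ as $G_i$ and $G_{i'}$, respectively, then both are positive on $w_0,w_1,w_2$, and*

$$\frac{G'(w_s)}{G'(w_{s-1})}\ge100d\,\frac{G(w_s)}{G(w_{s-1})},\qquad s=1,2.$$

*Proof.* By Ramsey's theorem we may assume that all determinants of $d+1$ points, taken in order, have the same sign. We take this sign to be positive; the other case only changes the signs of all $T_s$ and $u_s$.

Consider $d+3$ points in order. The first $s$ of them form $A$, the next four are $p,x,x',q$, and the rest form $C$. Write $[y,z]=\det(A,y,z,C)$. For each $s$, record whether the cross ratio $[p,x'][x,q]/([p,x][x',q])$ is at least 2, and pass to a homogeneous subsequence.

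The recorded answer is yes. Indeed, modulo $A$ and $C$, five points between them behave like reals $y_1<\dots<y_5$. The cross ratio of the last four is at least $(y_4-y_2)/(y_3-y_2)$. That of the first four is at least $(y_4-y_2)/(y_4-y_3)$. One of these two numbers is at least 2.

Use the first $d$ and the last $d$ points of the subsequence to define the $T_s$. On the points in between, the $T_s$ are positive, and each ratio $T_{s+1}/T_s$ at least doubles from one point to the next. After thinning out and renumbering, it grows by a factor of at least $100d^3$.

Now write $G_i(x)=\sum_sG_i(u_s)T_s(x)$, for $i$ neither first nor last. At $x_i$ the sum vanishes. Let $s$ index its most negative term. No term is larger than $d$ times that one in absolute value. At $x_{i+1}$ the sum is nonnegative, so some positive term $s^+$ is at least $1/d$ times as large as term $s$. The growth of the ratios forces $s^+>s$. In the same way $x_{i-1}$ yields an index $s^-<s$. Therefore

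$$\frac{T_s(x_{i+1})}{d\,T_{s^+}(x_{i+1})}\le\frac{G_i(u_{s^+})}{-G_i(u_s)}\le\frac{d\,T_s(x_i)}{T_{s^+}(x_i)},\qquad
\frac{T_s(x_{i-1})}{d\,T_{s^-}(x_{i-1})}\le\frac{G_i(u_{s^-})}{-G_i(u_s)}\le\frac{d\,T_s(x_i)}{T_{s^-}(x_i)} .$$

All of these are sign conditions on $W(Y)$. Choose $t$ nonconsecutive indices with the same triple $(s^-,s,s^+)$, and take $w_0=u_{s^+}$, $w_1=-u_s$, $w_2=u_{s^-}$. □

*Proof of Lemma 2.* Let $p$ be the point. Let directions $1,\dots,j$ be those with distinct chords; if there are none, there is nothing to prove. Write $G(i_1,\dots,i_j)$ for the functional of the cell that takes its $l$th chord from the $i_l$th given cell. Put $G_i=G(i,\dots,i)$. All these functionals lie in the space $\mathcal V$ of functionals that vanish on the common chords, and $\dim\mathcal V=2j+1$.

By Ramsey's theorem we may assume that, for distinct $i_1,\dots,i_j$, the visibility of the cell depends only on their relative order. It then suffices to find one visible cell with distinct indices. The sets $E_l$ can be taken from disjoint index intervals arranged in the same order.

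Apply Lemma 5 in each direction $l\le j$ in turn, using the left endpoints of the chords. We obtain a long common subsequence, which we renumber, and vectors $w^l_0,w^l_1,w^l_2$. By stability, the signs of $G(i_1,\dots,i_j)$ on $W(Y_l)$ depend only on $i_l$. So the ratios

$$\alpha_l(G)=G(w^l_1)/G(w^l_0),\qquad\alpha'_l(G)=G(w^l_2)/G(w^l_1)$$

both grow by a factor of at least $100d$ whenever $i_l$ increases, whatever happens to the other indices.

The $2j+2$ functionals $G_i$ with $i=k+1,2(k+1),\dots,(2j+2)(k+1)$ are linearly dependent, and all are positive on $w_0^1$. Hence some $\bar G$ is a positive combination of each of two disjoint subsets of them. Clearly $\bar G(p)<0$.

Fix $l$. In each of the two combinations, take the index that contributes most to $\bar G(w_1^l)$. Call these indices $i<i'$. Then

$$\alpha_l(\bar G)\le(d+2)\,\alpha_l(G_i),\qquad\alpha'_l(\bar G)\ge\alpha'_l(G_{i'})/(d+2).$$

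Define three indices for direction $l$:

$$n^l_0=l,\qquad n^l_1=i+l,\qquad n^l_2=(2j+2)(k+1)+l.$$

They are congruent to $l$ modulo $k+1$, so different directions use different indices.

Let $G$ be the functional of a cell with $i_l=n_s^l$. Among the three numbers $G(w^l_{s'})/\bar G(w^l_{s'})$, $s'=0,1,2$, the one with $s'=s$ is more than five times as large as the other two. For $s=1$ this follows from the two inequalities above. For $s=0$ and $s=2$ it holds because $n^l_0$ lies below, and $n^l_2$ above, all indices used in $\bar G$. The same remains true if the $3j$ values $\bar G(w^l_s)$ are replaced by any nearby values $y^l_s$.

Let $\mu^1,\dots,\mu^j$ be probability vectors on $\{0,1,2\}$, and put

$$G_\mu=\sum_{s_1,\dots,s_j}\mu^1_{s_1}\cdots\mu^j_{s_j}\,G(n^1_{s_1},\dots,n^j_{s_j}).$$

Let $\nu^l$ be the probability vector proportional to $(G_\mu(w^l_s)/y^l_s)_s$. By the previous paragraph, $\mu^l_s=0$ implies $\nu^l_s<1/3$.

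Consider the map that adds $\max(0,1/3-\nu^l_s)$ to each $\mu_s^l$ and renormalizes. By Brouwer's theorem it has a fixed point. There every $\nu^l$ is uniform, since otherwise an $s$ with $\nu^l_s>1/3$ would have $\mu^l_s=0$. So the map

$$\Phi=(\alpha_1,\alpha_1',\dots,\alpha_j,\alpha_j')$$

attains every value near $\Phi(\bar G)$ at some $G_\mu$.

Now $\Phi$ is a rational map, defined on the rays of $\mathcal V$ that are positive on all the $w^l_s$. Its domain and its range both have dimension $2j$, and its image contains an open set. So its Jacobian does not vanish identically. Choose $G^*$ near $\bar G$ with nonzero Jacobian and $G^*(p)<0$. The fiber through $G^*$ is convex, and $G^*$ is isolated in it, so the fiber is a single ray. Hence $G^*$ is a positive multiple of some $G_\mu$. One of the $3^j$ cells in that sum is therefore seen by $p$, and its indices are distinct. □
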